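\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\iid}{\mathrm{iid}}
\newcommand{\Price}{\mathrm{Price}}

\title{Kolmogorov Widths Determine the Price of\\ Selective Conformal Risk Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A selective predictor abstains on some inputs and returns prediction sets on the rest. If the abstention rule is chosen after calibration, the sets must control risk for every rule in a class. We determine how much this distribution-free guarantee adds to the expected set size when the underlying model is correct. The answer depends on the class through its Kolmogorov widths $w_D$. Under exchangeability, for every VC class closed under complements, the price is $\max_D\min\{D/n,\,w_D/\sqrt n\}$ up to logarithms. If validity is needed only for i.i.d.\ data, a third term $(Dw_D^4/n^2)^{1/3}$ enters the minimum. We prove this second formula whenever the widths follow a power law, and for arbitrary widths whenever its value is at least $n^{-2/3}$. The lower bounds cover all randomized set predictors, and the upper bounds come from procedures with exact finite-sample validity. Every VC class costs polynomially less than $n^{-1/2}$. Thresholds of one confidence score cost $n^{-2/3}$ under exchangeability and $n^{-3/4}$ under i.i.d.\ sampling, and so do decision trees of fixed size on several scores.
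\end{abstract}

\section{Introduction}
Prediction sets are useful only when they are both reliable and small. Selective conformal risk control, introduced by Xu, Guo and Wei \cite{xu}, pursues both goals by rejecting inputs of low confidence and applying conformal risk control \cite{crc} to the others. Their transductive variant is analyzed under exchangeability. Their calibration-only variant assumes i.i.d.\ data and pays a margin of order $n^{-1/2}$.

Each of these guarantees concerns a single selector. In practice the threshold moves with the workload, different users prefer different confidence scores, and the deferred cases need a guarantee too. One would like to calibrate once and obtain sets that are valid for a whole class of selectors and their complements. How much larger must such sets be?

Two upper bounds are known. A class that spans $D$ dimensions can be handled with a slack of order $D/n$ \cite{gibbs}, and a VC class with a slack of about $n^{-1/2}$ \cite{barber}. We show that the second order is never the right one when the model is correct, and we find the right one.

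Let $w_D$ be the error with which the selectors can be approximated in $L^2$ by a linear space of dimension below $D$. The part of the class that appears at dimension $D$ can be treated in three ways. It can be \emph{fitted}, at cost $D/n$. It can be covered by a safety \emph{margin}, at cost $w_D/\sqrt n$. Or it can be \emph{audited}: we estimate its squared risk error without bias and enlarge all sets in proportion, at cost $(Dw_D^4/n^2)^{1/3}$. The audit needs independence. The price is the cost of the cheapest available treatment at the worst dimension.

Our contributions are the following.
\begin{itemize}
\item We characterize the price under exchangeability, up to logarithms, for every complement-closed VC class and every distribution of the confidence scores.
\item We characterize the price under i.i.d.\ sampling for all power-law widths, and for arbitrary widths when the rate is at least $n^{-2/3}$.
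\item We give a transductive and a calibration-only procedure that attain these rates with exact validity, for bounded monotone losses.
\item We compute the rates for thresholds, decision trees and linear selectors.
\end{itemize}

\section{Problem Formulation}
Let $Z=(X,Y)$, and let $G=g(X)\in\mathcal G$ collect the confidence scores or other features used for selection. We are given nested sets $C_\lambda(x)$, $\lambda\in[0,1]$, and a loss $\ell(C,y)\in[0,1]$. The function $L(z,\lambda)=\ell(C_\lambda(x),y)$ is non-increasing and right-continuous in $\lambda$, with $L(z,1)=0$.

A \emph{selector} is a set $A\subseteq\mathcal G$, which accepts an input when $G\in A$. We fix a nonempty class $\cA$ of selectors that is closed under complements and has VC dimension at most $v$. Suprema over $\cA$ are assumed measurable.

\paragraph{Validity for a class of selectors.}
A procedure maps $(Z_1,\dots,Z_n,X_{n+1})$ to a set $\widehat C$. It may be randomized, and $\widehat C$ need not belong to the nested family. Given $\alpha,\xi\in(0,1)$, it is \emph{valid} under a joint law if
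\begin{equation}\label{valid}
\E\big[\ell(\widehat C,Y_{n+1})\mid G_{n+1}\in A\big]\le\alpha
\quad\text{for all }A\in\cA\text{ with }\mathbb P(G_{n+1}\in A)\ge\xi .
\end{equation}

\paragraph{The reference law.}
Validity is always distribution-free. Set size is measured at a reference law $P_0$ under which the model is correct. Put $\lambda^*=1-\alpha$, $C^*=C_{\lambda^*}(X)$ and $L^*=L(Z,\lambda^*)$. We assume $\E_0|C^*|<\infty$ and the following, for a constant $\beta\ge1$.
\begin{itemize}
\item[(A1)] $P_0(G\in A)\ge2\xi$ for all $A\in\cA$, and $\E_0[L(Z,\lambda)\mid G]=1-\lambda$ for all $\lambda$.
\item[(A2)] $\E_0[\,|C_\lambda(X)|-|C^*|\mid G]\le\mu(G)(\lambda-\lambda^*)+\beta(\lambda-\lambda^*)^2$ for all $\lambda$.
\item[(A3)] $\mathrm{Var}_0(L^*\mid G)\ge1/\beta$, and every randomized rule $C=C(X)$ satisfies
\[
\E_0[|C|-|C^*|]\ge\E_0[\mu(G)(\alpha-\ell(C,Y))]+\beta^{-1}\E_0\Big[\E_0\big[\,|\ell(C,Y)-L^*|\mid G\big]^2\Big].
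\]
\end{itemize}
Here $\mu=\mu_0+\sum_jc_j\one_{A_j}$, with $A_j\in\cA$, $c_j\ge0$, $\mu_0\ge1/\beta$ and $\mu_0+\sum_jc_j\le\beta$. These conditions say that $C^*$ is the smallest rule satisfying \eqref{valid} under $P_0$, with Lagrange multiplier $\mu$ and quadratic growth around the optimum. Section~\ref{sec:examples} verifies them for a correct probabilistic classifier.

\paragraph{The price.}
The \emph{excess size} of a procedure is $\E|\widehat C|-\E_0|C^*|$ when the data are i.i.d.\ from $P_0$. Let $\Price_\ex$ be its infimum over procedures valid under every exchangeable law. Let $\Price_\iid$ be its infimum over procedures valid under every i.i.d.\ law. The procedures may depend on $P_0$, so these numbers measure the cost of the guarantee alone.

Norms and inner products of functions are those of $L^2$ under the $P_0$-law of $G$. For integers $D\ge1$, the Kolmogorov widths are
\[
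w_D=w_D(\cA)=\inf_{\dim V<D}\ \sup_{A\in\cA}\ \inf_{F\in V}\|\one_A-F\|,
\]
where $V$ ranges over linear subspaces. Define
\begin{equation}\label{rates}
\rho_\ex=\max_D\min\Big\{\frac Dn,\frac{w_D}{\sqrt n}\Big\},\qquad
\rho_\iid=\max_D\min\Big\{\frac Dn,\frac{w_D}{\sqrt n},\Big(\frac{Dw_D^4}{n^2}\Big)^{1/3}\Big\}.
\end{equation}
Since $1/2\le w_1^2\le1$, both lie in $[1/n,n^{-1/2}]$ for $n\ge2$. Theorem~\ref{main} identifies them with the two prices.

\section{Related Work}
\paragraph{Selective conformal inference.}
Besides \cite{xu}, coverage conditional on a given selection rule is obtained in \cite{jinren}, and general selective risks are controlled with e-values in \cite{baijin}. High-probability certificates for a grid of thresholds appear in \cite{yuliu}. These methods certify a selector together with sets or decisions calibrated for it.

\paragraph{Guarantees over classes of groups.}
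For the miscoverage loss, \eqref{valid} is the restricted conditional coverage of Barber, Cand\`es, Ramdas and Tibshirani \cite{barber}. Their efficiency bound has a slack of order $\sqrt{v/(\xi n)}$ up to logarithms. Gibbs, Cherian and Cand\`es \cite{gibbs} conformalize quantile regression, with exact guarantees for finite-dimensional classes and approximate ones under regularization. Our transductive procedure is their construction with an $\ell_1$ penalty, and the new part is its efficiency analysis. Finitely many groups and general losses are treated in \cite{aldirawi}. The root-$n$ lower bounds of \cite{areces} concern coverage conditional on the sample, whereas \eqref{valid} averages over it.

\paragraph{Exchangeability and independence.}
Vovk \cite{vovk} shows that for marginal validity the i.i.d.\ assumption allows only limited gains over conformal prediction. That result does not address \eqref{valid}. Lee and Barber \cite{leebarber} use repeated feature values for distribution-free inference on a regression function, and our audit is a second-order statistic in the same spirit.

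\paragraph{Tools.}
We use the optimality condition of Kiefer and Wolfowitz \cite{kw}, Ingster's second-moment method \cite{ingster}, and change-of-measure arguments of the kind used for bias--variance trade-offs \cite{dsh}. The exponent $(d+1)/(2d+1)$ below is familiar from estimation over convex hulls of VC classes \cite{blv}.

\section{Method}
Constants $c,C>0$ depend only on $\alpha,\xi,\beta,v$, and $n$ exceeds such a constant. We write $N=n+1$ and $M=\log^2n$. ``With high probability'' means with $P_0$-probability at least $1-Cn^{-10}$.

We use Bernstein's inequality in the following form. An average of $m$ i.i.d.\ variables, bounded by $B$ and with second moment at most $\sigma^2$, is within $C(\sigma\sqrt{x/m}+Bx/m)$ of its mean with probability at least $1-2e^{-x}$.

We also use three standard facts about VC classes.
\begin{itemize}
\item[(V1)] For $\delta\in(0,1]$, the class $\cA$ has a $\delta$-net of size at most $C\delta^{-v}$ for the distance $P_0(A\triangle A')$ \cite{haussler}. Let $\cA'\subseteq\cA$ be such a net for $\delta=1/n$, and let $A'$ be the element closest to $A$.
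\item[(V2)] With high probability, every $A\triangle A'$ contains at most $C\log n$ points of a sample of size at most $N$. This is the relative deviation inequality \cite{vapnik}.
\item[(V3)] The sets in $\cA'$ cut $\mathcal G$ into at most $n^C$ atoms, because the dual class has VC dimension below $2^{v+1}$ \cite{assouad}.
\end{itemize}

\subsection{Least Favorable Selectors}
One design problem underlies both the upper and the lower bounds. Let $\cB\subseteq\cA$ be finite. For a probability measure $\pi$ on $\cB$, define
\[
\Sigma_\pi F=\int\ip{\one_A}{F}\one_A\,d\pi(A).
\]
Let $\sigma_1\ge\sigma_2\ge\dots$ be its positive eigenvalues and $\varphi_i$ its orthonormal eigenfunctions. We take each $\varphi_i$ constant on the atoms of $\cB$ and zero on null atoms. Then
\begin{equation}\label{eig}
\sum_i\sigma_i\varphi_i(g)^2\le1\quad\text{for all }g,\qquad\sum_{i\ge D}\sigma_i\le w_D(\cB)^2 .
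\end{equation}
Indeed, the first sum is $\pi\{A:g\in A\}$ off null atoms. The second is the least $\pi$-average squared distance of $\one_A$ from a space of dimension below $D$.

\begin{lemma}\label{design}
Let $u>0$, $u\ge w_D(\cB)$ and $s=u^2/D$. There is a $\pi$ such that
\[
\ip{\one_A}{(\Sigma_\pi+s)^{-1}\one_A}\le\sum_i\frac{\sigma_i}{\sigma_i+s}\le2D\qquad\text{for all }A\in\cB .
\]
If $u=w_D(\cB)$, the middle sum is at least $D/2$.
\end{lemma}
\begin{proof}
Let $\pi$ maximize $\log\det(\Sigma_\pi+s)$ on the span of $\{\one_A:A\in\cB\}$. The derivative toward the point mass at $A$ is nonpositive, which is the first inequality. By \eqref{eig}, the sum is at most $D+u^2/s=2D$.

Suppose the sum is below $D/2$. Then fewer than $D$ eigenvalues exceed $s$. Every $\one_A$ has squared distance at most $2s\ip{\one_A}{(\Sigma_\pi+s)^{-1}\one_A}<u^2$ from the span of their eigenfunctions. Hence $w_D(\cB)<u$.
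\end{proof}

The next lemma provides approximating spaces with pointwise bounds, which an arbitrary optimal space need not have.

\begin{lemma}\label{spaces}
Let $D_0\le\dots\le D_J$ and $u_0\ge\dots\ge u_J>0$, with $u_j\ge w_{D_j}(\cB)$. There are spaces $V_0\subseteq\dots\subseteq V_J$ of functions constant on the atoms of $\cB$, with orthogonal projections $\Pi_j$ and projection kernels $H_j$, such that for all $A\in\cB$ and all $g$,
\begin{align*}
\dim V_j&\le(J+2)D_j,&\|\one_A-\Pi_j\one_A\|&\le2u_j,\\
H_j(g,g)&\le(J+1)D_j/u_j^2,&(\Pi_j\one_A)(g)^2&\le4(J+1)D_j .
\end{align*}
\end{lemma}
\begin{proof}
Let $\pi$ be the average of the measures $\pi_j$ given by Lemma~\ref{design} for $(D_j,u_j)$, and put $s_j=u_j^2/((J+1)D_j)$. Since $\Sigma_\pi+s_j\succeq(\Sigma_{\pi_j}+u_j^2/D_j)/(J+1)$,
\[
\kappa_j:=\ip{\one_A}{(\Sigma_\pi+s_j)^{-1}\one_A}\le2(J+1)D_j .
\]
Let $V_j=\mathrm{span}\{\varphi_i:\sigma_i>s_j\}$. By \eqref{eig}, $\dim V_j\le D_j+u_j^2/s_j$ and $H_j(g,g)\le1/s_j$. The squared distance from $\one_A$ to $V_j$ is at most $2s_j\kappa_j\le4u_j^2$. Finally, Cauchy--Schwarz and \eqref{eig} give
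\[
(\Pi_j\one_A)(g)^2\le\sum_{\sigma_i>s_j}\ip{\one_A}{\varphi_i}^2/\sigma_i\le2\kappa_j.\qedhere
\]
\end{proof}

\subsection{Transductive Control}
Draw independent uniform variables $U_i$ and set $S_i=\inf\{\lambda:L(Z_i,\lambda)\le U_i\}$. Then $\mathbb P(S_i>\lambda\mid Z_i)=L(Z_i,\lambda)$. Under $P_0$, the score $S_i$ is uniform on $[0,1]$ and independent of $G_i$. Put
\[
\gamma=Mn\rho_\ex,\qquad a=\alpha-\frac{2\gamma}{\xi N},\qquad\lambda_0=1-a .
\]
Note that $a\ge\alpha/2$ for large $n$.

For $t\in\mathbb R^N$, let $\|t\|_\cA$ be the least value of $\sum_A|c_A|$ over representations $t_i=\sum_Ac_A\one_A(G_i)$, or $\infty$ if there is none. Consider the penalized quantile regression objective
\[
\Phi(t)=\sum_{i=1}^N\Psi_i(t_i)+\gamma\|t\|_\cA+\frac{|t|_2^2}{2N^2},\qquad
\Psi_i(x)=\int_0^x\big(a-\one\{S_i>\lambda_0+y\}\big)dy .
\]
The function $q(x)=\min\{\Phi(t)-\Psi_N(t_N):\lambda_0+t_N=x\}$ is finite and strongly convex, and it does not involve the test label. Let $h^+$ minimize $q(x)-(1-a)x$. We output $C_{\hat\lambda}(X_N)$, where $\hat\lambda$ is $h^+$ clipped to $[0,1]$.

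\begin{theorem}[Transductive guarantee]\label{upex}
This procedure is valid under every exchangeable law, and its excess size is at most $C\rho_\ex\log^2n$.
\end{theorem}
\begin{proof}
(Risk) Let $\hat t$ be the unique minimizer of $\Phi$, and $h_i=\lambda_0+\hat t_i$. Since $\Psi_i\ge-1$ and $\Phi(\hat t)\le\Phi(0)=0$, we have $|\hat t|_\infty\le\|\hat t\|_\cA\le N$. The derivatives of $\Phi$ at $\hat t$ in the directions $\pm(\one_A(G_i))_i$ are nonnegative, and the quadratic term contributes at most $1\le\gamma$ to them. Hence, for all $A\in\cA$,
\begin{equation}\label{kkt}
\sum_{i:G_i\in A}(\one\{S_i>h_i\}-a)\le2\gamma,\qquad
\sum_{i:G_i\in A}(\one\{S_i\ge h_i\}-a)\ge-2\gamma .
\end{equation}
Let $h^-\le h^+$ minimize $q(x)+ax$. Then $h_N$ is the median of $h^-,S_N,h^+$. Thus $S_N>h_N$ exactly when $S_N>h^+$, and $S_N\ge h_N$ exactly when $S_N\ge h^-$. The triples $(G_i,S_i,h_i)$ are exchangeable, so \eqref{kkt} gives
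\[
\E[\one_A(G_N)L(Z_N,\hat\lambda)]\le\mathbb P(G_N\in A,\ S_N>h^+)\le a\,\mathbb P(G_N\in A)+2\gamma/N .
\]
This implies \eqref{valid}.

(Size) Write $\rho=\rho_\ex$ and $\bar\Psi=\E_0\Psi_i$. Then $\bar\Psi(x)=x^2/2$ when $\lambda_0+x\in[0,1]$, and $\bar\Psi$ continues linearly outside this range. Define
\[
\mathcal R(t)=\tfrac12\sum_i\bar\Psi(t_i)+\tfrac\gamma2\|t\|_\cA,\qquad
\Xi=\sup_{\|t\|_\cA\le N}\Big\{\sum_i(\bar\Psi-\Psi_i)(t_i)-\mathcal R(t)\Big\}.
\]
From $\Phi(\hat t)\le0$ we get $\sum_i(\bar\Psi-\Psi_i)(\hat t_i)\ge2\mathcal R(\hat t)$. Therefore
\begin{equation}\label{optimism}
\sum_i\bar\Psi(\hat t_i)\le\sum_i(\bar\Psi-\Psi_i)(\hat t_i)\le2\Xi .
\end{equation}

We first show that $\E\Xi\le Cn\rho$. Let $e$ be a vector of independent random signs. The contraction inequality of \cite{meir} says that $\E\sup_t\{\sum_ie_i\phi_i(t_i)-\mathcal R(t)\}$ does not decrease when $1$-Lipschitz functions $\phi_i$ are replaced by the identity. The difference of two independent copies of $\Psi_i$ is $1$-Lipschitz. Symmetrization, conditionally on the $G_i$, thus gives
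\begin{equation}\label{rad}
\E\Xi\le\E\sup_{\|t\|_\cA\le N}\{e\cdot t-\mathcal R(t)\}.
\end{equation}

Let $D=\lfloor n\rho\rfloor+1$, so that $w_D\le\rho\sqrt n$. Apply Lemma~\ref{spaces} to $\cA'$ with $J=0$, $D_0=D$ and $u_0=\rho\sqrt n$. Each squared residual $(\one_{A'}-\Pi_0\one_{A'})^2$ has mean at most $4n\rho^2$ and is bounded by $Cn\rho$. Let $Q$ be the projection of $\mathbb R^N$ onto the restriction of $V_0$ to the sample, which has rank at most $2D$, and identify $\one_A$ with its vector of sample values. Bernstein's inequality, (V1) and (V2) give, with high probability,
\[
\max_A|(I-Q)\one_A|_2^2\le C(n\rho)^2\log n .
\]
There are at most $CN^v$ distinct vectors $\one_A$. Put $c_0=\min(a,1-a)/2$. By Hoeffding's inequality, with high probability,
\begin{equation}\label{dual}
\max_A|(e-Qe)\cdot\one_A|+|Qe|_2^2/c_0\le Cn\rho\log n\le\gamma/2 .
\end{equation}

Let $y$ be $Qe$ with the entries larger than $c_0$ in absolute value set to zero. Then $|Qe-y|_1\le|Qe|_2^2/c_0$, so \eqref{dual} implies $(e-y)\cdot t\le\frac\gamma2\|t\|_\cA$. Also $y_ix-\bar\Psi(x)/2\le y_i^2$ for all $x$. The supremum in \eqref{rad} is therefore at most $|Qe|_2^2$ when \eqref{dual} holds, and it is always at most $N^2$. Hence $\E\Xi\le2D+1\le Cn\rho$.

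Now let $l$ be $h^-$ clipped to $[0,1]$. We have
\[
(\bar\Psi-\Psi_N)(\hat t_N)=\int_{\lambda_0}^{h_N}\big(\one\{S_N>x\}-P_0(S_N>x)\big)dx .
\]
Split the integral at $h^-$ and average over $S_N$ alone. The first part has mean zero and the second has mean $\int_l^{\hat\lambda}x(1-x)dx$. By \eqref{optimism} and exchangeability,
\[
\E\bar\Psi(\hat t_N)\le C\rho,\qquad\E\int_l^{\hat\lambda}x(1-x)\,dx\le C\rho .
\]
If $[l,\hat\lambda]$ meets $[\lambda_0-c_0,\lambda_0+c_0]$, the integral is at least $c(\hat\lambda-l)$ by concavity. Otherwise $\bar\Psi(\hat t_N)\ge c_0^2/2$. Thus $\E(\hat\lambda-l)\le C\rho$.

Since $(\hat\lambda-\lambda_0)^2\le2(\hat\lambda-l)+4\bar\Psi(\hat t_N)$, it follows that $\E(\hat\lambda-\lambda^*)^2\le CM\rho$. The second inequality in \eqref{kkt} gives, for every $A\in\cA$,
\begin{align*}
\E[\one_A(G_N)(\hat\lambda-\lambda^*)]&=\E[\one_A(G_N)(\alpha-\one\{S_N>\hat\lambda\})]\\
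&\le\alpha-a+2\gamma/N+\E(\hat\lambda-l)\le CM\rho .
\end{align*}
Because $1=\one_A+\one_{A^c}$, we obtain $\E[\mu(G_N)(\hat\lambda-\lambda^*)]\le CM\rho$. Now apply (A2).
\end{proof}

\begin{remark}
The procedure needs no approximating space, and the widths enter only through $\gamma$. Since \eqref{kkt} holds for every sample, the guarantee also covers a selector chosen from $\cA$ as a symmetric function of the $N$ points, provided it accepts with probability at least $\xi$.
\end{remark}

\subsection{Calibration-only Control}
Under i.i.d.\ sampling, the square of a risk error can be estimated without bias from two independent blocks. We combine this with the inequality $x\le b+x^2/b$. The estimate is often negative, and we then shrink the sets. Its fluctuations cancel to first order, so only its variance is paid for.

Define
\begin{equation}\label{rhobar}
\bar\rho=\max_D\min\Big\{\frac Dn,\frac{w_D}{\sqrt n},\Big(\frac{Dw_D^4}{n^2}\Big)^{1/3}+\frac{\sqrt D}n\Big\},\qquad
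\eps=\max\Big\{\bar\rho,\frac{M^6}n\Big\}\le n^{-1/2}.
\end{equation}
Let $D_j=2^j(\lfloor n\eps\rfloor+1)$, and let $J\ge0$ be the first index with $w_{D_J}\le\eps\sqrt n$. Put $u_J=\eps\sqrt n$ and $u_j=w_{D_j}$ for $j<J$. For $j<J$, the first two terms in \eqref{rhobar} exceed $\eps$ at $D_j$, so the third does not. Hence
\begin{equation}\label{scales}
D_ju_j^4\le n^2\eps^3,\qquad D_ju_j^2\le n\eps,\qquad D_j\le(n\eps)^2\qquad(j<J).
\end{equation}
In particular $J\le C\log n$ and $D_J\le2(n\eps)^2$. Lemma~\ref{spaces}, applied to $\cA'$, gives spaces with
\begin{equation}\label{flat}
\begin{gathered}
\dim V_j\le MD_j,\qquad H_0(g,g)\le M/\eps,\\
H_J(g,g)\le Cn\log n,\qquad|\Pi_J\one_{A'}|\le Cn\eps\sqrt{\log n}.
\end{gathered}
\end{equation}
Set $b=M^5\eps$, $b_0=(2M^3\sqrt\eps)^{1/2}$, and $b_j=2u_{j-1}$ for $1\le j\le J$. By \eqref{scales} and $M^6/n\le\eps\le n^{-1/2}$,
\begin{equation}\label{weights}
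b_j^2D_j\le8n\eps,\qquad b_j^2\sqrt{D_j}\le6n\eps^{3/2}\qquad(0\le j\le J).
\end{equation}

\paragraph{Linear adjustment of the risk.}
Let $\eta(g)=\sqrt\eps+M\sqrt{H_0(g,g)/n}$. By \eqref{flat}, $\eta\le\min(\alpha,1-\alpha)$ for large $n$. Given a function $U$ with $|U|\le\eta$, the \emph{rule with shift $U$} uses $\lambda^*+\eta(G)$ with probability $(1+U(G)/\eta(G))/2$, and $\lambda^*-\eta(G)$ otherwise. Its expected loss at $z$ is $\alpha+e(z)-U(g)\chi(z)$, where
\[
e(z)=\frac{L(z,\lambda^*-\eta)+L(z,\lambda^*+\eta)}2-\alpha,\qquad
\chi(z)=\frac{L(z,\lambda^*-\eta)-L(z,\lambda^*+\eta)}{2\eta}.
\]
We have $0\le\chi\le1/\eta$. By (A1), $\E_0[e\mid G]=0$ and $\E_0[\chi\mid G]=1$.

\paragraph{Typical blocks.}
Write $\widehat P$ for the average over a block of calibration data. Let $\widehat F_j(g)=\widehat P[H_j(g,\cdot)e]$, so that $\widehat P[Fe]=\ip F{\widehat F_j}$ for $F\in V_j$. The block is \emph{typical} if the following hold for all $g$, $j$, $A\in\cA$ and $F\in V_0$:
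\begin{itemize}
\item[(T1)] $|\widehat F_j(g)|\le M\sqrt{H_j(g,g)/n}$;
\item[(T2)] $|\widehat P[(\one_A-\Pi_J\one_{A'})e]|\le M\eps$;
\item[(T3)] $|\widehat P[\one_AF\chi]-\ip{\one_{A'}}F|\le b_0\|F\|$ and $\xi\le\widehat P[\one_A\chi]\le2$.
\end{itemize}
Put $F_j=\widehat F_j$ on a typical block and $F_j=0$ otherwise. Algorithm~\ref{alg} fits on $V_0$, audits on $V_0,\dots,V_J$, and covers the remainder by a margin.

\begin{algorithm}[ht]
\caption{Audited calibration}\label{alg}
\begin{algorithmic}[1]
\State Let $R=\lceil4/(\alpha\xi)\rceil$. Form $R+1$ pairs of disjoint blocks, each block of size $\lfloor n/(2R+2)\rfloor$.
\State For each pair, with functions $F_j$ and $F_j'$ from its two blocks, compute
\[
T=\sum_{j=0}^Jb_j^2\ip{F_j}{F_j'},\qquad t=\frac2\xi\Big(Mb+\frac Tb\Big).
\]
\State Say that a pair \emph{fails} if one of its blocks is atypical or $|t|>\sqrt\eps$.
\If{one of the last $R$ pairs fails}
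\State \Return the rule $\lambda\equiv1$.
\EndIf
\State From the first pair, let $\bar t$ be $t$ clipped to $[-\sqrt\eps,\sqrt\eps]$.
\State \Return the rule with shift $U=F_0+\bar t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Calibration-only guarantee]\label{upiid}
Algorithm~\ref{alg} is valid under every i.i.d.\ law, and its excess size is at most $CM^6\eps\le C\bar\rho\log^{24}n$.
\end{theorem}
\begin{proof}
By (T1), $|U|\le\eta$ and $\|F_j\|^2\le M^3D_j/n$. With \eqref{weights} this gives $|T|\le8M^4\eps$. Hence $|t|\le1$ for every sample.

(Risk) Fix any law $P$ and any $A\in\cA$ with $P(G\in A)\ge\xi$. Let $p$ be the probability that a block is atypical, and $q\ge p$ the probability that a pair fails. Write $\widetilde F_j=\E F_j$ and $\widetilde U=\widetilde F_0+\E\bar t$. Consider
\[
\mathcal E=\E_P[\one_A(e-\widetilde U\chi)],
\]
which is the expectation of $\one_A(\text{loss}-\alpha)$ for the rule built from the first pair. We claim that $\mathcal E\le4q$. The integrand lies in $[-1,1]$, so we may assume $p\le1/2$.

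Define $\widetilde P[\,\cdot\,]=\E[\widehat P[\,\cdot\,]\one\{\text{typical}\}]$. Then
\[
\mathcal E\le\widetilde P[\one_Ae]-\widetilde P[\one_A\widetilde F_0\chi]-\widetilde P[\one_A\chi]\,\E\bar t+p .
\]
Decompose
\[
\one_A=\Pi_0\one_{A'}+\sum_{j=1}^J(\Pi_j-\Pi_{j-1})\one_{A'}+(\one_A-\Pi_J\one_{A'}).
\]
The $j$th increment lies in $V_j$ and has norm at most $b_j$. Thus (T2) and (T3) give
\begin{align*}
\widetilde P[\one_Ae]&\le\ip{\one_{A'}}{\widetilde F_0}+\sum_{j=1}^Jb_j\|\widetilde F_j\|+M\eps,\\
\widetilde P[\one_A\widetilde F_0\chi]&\ge\ip{\one_{A'}}{\widetilde F_0}-b_0\|\widetilde F_0\|-p .
\end{align*}
The two blocks of a pair are independent, so $\E T=\sum_jb_j^2\|\widetilde F_j\|^2$. Since $x\le b+x^2/b$ and $J+2\le M$,
\[
M\eps+\sum_{j=0}^Jb_j\|\widetilde F_j\|\le Mb+\frac{\E T}b=\frac\xi2\,\E t .
\]
Moreover $\E t\ge0$, $\E\bar t\ge\E t-q$, and $\xi/2\le\widetilde P[\one_A\chi]\le2$. Combining these bounds gives $\mathcal E\le2p+2q\le4q$.

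The last $R$ pairs are independent of the first pair and of the test point, and $\lambda=1$ has zero loss. As $4\le R\alpha P(G\in A)$,
\begin{align*}
\E[\one_A(G_N)\ell(\widehat C,Y_N)]&\le(1-q)^R\big(\alpha P(G\in A)+4q\big)\\
&\le(1-q)^R(1+Rq)\,\alpha P(G\in A)\le\alpha P(G\in A).
\end{align*}

(Size) Now let $P=P_0$. We show that $q\le Cn^{-10}$. By \eqref{flat}, every $F\in V_J$ satisfies $|F|\le C\|F\|\sqrt{n\log n}$. For any fixed collection of $n^C$ such functions, Bernstein's inequality gives, with high probability,
\begin{equation}\label{bern}
|\widehat P[Fe]|\le M\|F\|/\sqrt n .
\end{equation}
Taking $F=H_j(g,\cdot)$ and using (V3) proves (T1).

The function $\one_{A'}-\Pi_J\one_{A'}$ has norm at most $2\eps\sqrt n$ and is bounded by $Cn\eps\sqrt{\log n}$. Bernstein's inequality, (V1) and (V2) then prove (T2).

For (T3), let $\varphi$ be an element of an orthonormal basis of $V_0$, or the constant $1$. The variable $\one_{A'}\varphi\chi$ has mean $\ip{\one_{A'}}\varphi$ and second moment at most $\eps^{-1/2}$. Also $|\varphi\chi|\le\sqrt n$, by the definition of $\eta$. The same three tools give, with high probability and for all $A$ and $\varphi$,
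\[
|\widehat P[\one_A\varphi\chi]-\ip{\one_{A'}}\varphi|\le Mn^{-1/2}\eps^{-1/4}.
\]
Since $\dim V_0\le2Mn\eps$ and $P_0(G\in A')\ge2\xi$, this proves (T3).

Next condition on the second block of a pair, and let $F=\sum_jb_j^2F_j'\in V_J$. By \eqref{weights}, $\|F\|\le6M^{5/2}\sqrt n\,\eps^{3/2}$. If the first block is typical then $T=\widehat P[Fe]$. So \eqref{bern} gives $|T|\le6M^{7/2}\eps^{3/2}$ with high probability, and then $|t|\le\sqrt\eps$ for large $n$. This proves $q\le Cn^{-10}$.

We have $\E_0\widehat F_j=0$ and $|\widehat F_j|\le Mn$, so $|\widetilde F_j|\le Mnq$. It follows that $\E T\le b^2$ and $\widetilde U\le CMb$. Also $\E_0\eta(G)^2\le2\eps+2M^2\dim V_0/n\le CM^3\eps$. By (A2), the excess size is at most $CMb+\beta\E_0\eta(G)^2+CRq\le CM^6\eps$.
\end{proof}

\subsection{Lower Bounds}
Both lower bounds use the same preparation. Fix $D$ with $w_D>0$. By (V1) there is a finite $\cB\subseteq\cA$ with $w:=w_D(\cB)\ge w_D/2$. Take $\pi$ from Lemma~\ref{design} with $u=w$ and $s=w^2/D$. For $A$ in the support of $\pi$, define
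\[
\psi_A=s(\Sigma_\pi+s)^{-1}\one_A,\qquad
k(g,g')=\int\psi_A(g)\one_A(g')\,d\pi=\sum_i\frac{s\sigma_i}{\sigma_i+s}\varphi_i(g)\varphi_i(g').
\]
Lemma~\ref{design} and \eqref{eig} give, almost everywhere and for all $F\in L^2$,
\begin{gather}
\|\psi_A\|^2\le2w^2,\qquad|\psi_A|\le3\sqrt D,\qquad\int\ip F{\psi_A}^2d\pi\le\frac{w^2}D\|F\|^2,\label{psi}\\
0\le k(g,g)\le1,\qquad\frac{w^2}2\le\E_0k(G,G)\le2w^2,\qquad\E_0k(G_1,G_2)^2\le\frac{2w^4}D.\label{ker}
\end{gather}
For the pointwise bound on $\psi_A$, apply Cauchy--Schwarz to
\[
\one_A-\psi_A=\sum_i\frac{\sigma_i}{\sigma_i+s}\ip{\one_A}{\varphi_i}\varphi_i
\]
to get $|\one_A-\psi_A|\le\sqrt{2D}$. The other bounds are read off in the eigenbasis.

Now take a procedure that is valid under $P_0^N$ and has excess size at most $\eps$. Put $\zeta=L^*-\alpha$. Let $\Delta(z_{1:n},z)$ be its loss at the test point $z$, averaged over its internal randomness, minus $L^*(z)$. Given the calibration data, let
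\[
\Gamma(g)=\E_0[\Delta\mid Z_{1:n},G_N=g],\qquad\delta(g)=\E_0[\,|\Delta|\mid Z_{1:n},G_N=g].
\]
Validity makes $\E_0[\one_A(G_N)(\alpha-\ell(\widehat C,Y_N))]$ nonnegative for every $A\in\cA$. Applying (A3) conditionally on the calibration data therefore gives
\begin{equation}\label{budget}
0\le\alpha-\E_0\ell(\widehat C,Y_N)\le\beta\eps,\qquad\E_0\|\Gamma\|^2\le\E_0\|\delta\|^2\le\beta\eps .
\end{equation}

\begin{theorem}[Lower bound under exchangeability]\label{lowex}
$\Price_\ex\ge c\rho_\ex/\log n$.
\end{theorem}
\begin{proof}
Write $\rho=\rho_\ex$ and take $D=\lceil n\rho\rceil$. This is at most the maximizer in \eqref{rates}, so $w\ge\rho\sqrt n/2$. Hence $w^2\ge\rho/4$ and $D\le8nw^2$.

Permuting the calibration data at random changes neither validity nor size, so assume the procedure is symmetric in them. Let $\Delta_i=\Delta(Z_{-i},Z_i)$, where $Z_{-i}$ denotes the other $n$ points, and let
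\[
W_A=-\frac1N\sum_{i=1}^N\one_A(G_i)(\zeta_i+\Delta_i),\qquad Y_A=\frac1N\sum_{i=1}^N\psi_A(G_i)\zeta_i .
\]
A random ordering of a fixed sample is exchangeable. Validity thus forces $W_A\ge0$ on every sample with at least $\xi N$ points in $A$. Under $P_0$ we also have $\E W_A\le\E(W_A+W_{A^c})\le\beta\eps$. By (A1) and Hoeffding's inequality, $\E|W_A|\le\beta\eps+2e^{-2\xi^2N}$.

By \eqref{psi}, $|Y_A|\le9\sqrt n$ always, and $|Y_A|\le Cw\log n/\sqrt n$ with high probability. Hence
\[
|\E Y_AW_A|\le C\eps w\log n/\sqrt n+Cn^{-9}.
\]
On the other hand, $\E_0[\zeta\mid G]=0$, and so
\begin{align*}
-\int\E Y_AW_A\,d\pi={}&\frac1N\E[k(G,G)\zeta^2]+\frac1N\E[k(G_N,G_N)\zeta_N\Delta_N]\\
&+\E\Big\langle\frac1N\sum_{i\le n}\zeta_ik(G_i,\cdot),\Gamma\Big\rangle .
\end{align*}
By \eqref{ker}, the first term is at least $w^2/(2\beta N)$. By Cauchy--Schwarz, \eqref{ker} and \eqref{budget}, the other two are at most $Cw\sqrt\eps/n$ and $Cw^2\sqrt{\eps/(nD)}$ in absolute value. Since $w^2\ge1/(4n)$, the term $n^{-9}$ is negligible, and
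\[
\frac{w^2}n\le C\Big(\frac{\eps w\log n}{\sqrt n}+\frac{w\sqrt\eps}n+w^2\sqrt{\frac\eps{nD}}\Big).
\]
Therefore $\eps\ge c\min\{w/(\sqrt n\log n),\,w^2,\,D/n\}\ge c\rho/\log n$.
\end{proof}

Under i.i.d.\ validity, no constraint holds sample by sample. We perturb the law instead, and compare the odd and even parts of the procedure's response.

\begin{theorem}[Lower bound under i.i.d.\ sampling]\label{lowiid}
For every $D\ge1$,
\[
\Price_\iid\ge c\min\Big\{\frac Dn,\ \frac{w_D}{\sqrt n},\ \Big(\frac{Dw_D^4}{n^2}\Big)^{1/3},\ \frac{w_D^2}{\sqrt D}\Big\}.
\]
\end{theorem}
\begin{proof}
The price is nonnegative by (A3), so assume $w_D>0$. Suppose a valid procedure has excess size at most $\eps$, where $\eps$ is $\theta$ times the displayed minimum with $w$ in place of $w_D$. We derive a contradiction for a small constant $\theta$.

Put $\kappa=4\beta^2$ and $\tau=\kappa\eps/w^2$. Let $P_{\pm,A}$ have density $1\pm\tau\psi_A(g)\zeta(z)$ with respect to $P_0$. By \eqref{psi}, $|\tau\psi_A\zeta|\le3\kappa\theta\le1$. These are therefore probability laws, and they have the same $G$-marginal as $P_0$.

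Let $\Lambda_{\pm,A}$ be their likelihood ratios for the $n$ calibration points. Write $\Lambda_{\pm,A}=1+E_A\pm O_A$, and put $x_{AB}=\tau^2\E_0[\psi_A\psi_B\zeta^2]$. By \eqref{psi},
\begin{equation}\label{overlap}
n|x_{AB}|\le2n\tau^2w^2\le1,\qquad\iint x_{AB}^2\,d\pi\,d\pi\le2\tau^4w^4/D .
\end{equation}
The expected product of two of the likelihood ratios is $(1\pm x_{AB})^n$, with the plus sign when their signs agree. Expanding this power gives
\[
\E_0\Lambda_{\pm,A}^2\le3,\qquad\E_0E_AE_B\le(nx_{AB})^2,\qquad|\E_0O_AO_B-nx_{AB}|\le|nx_{AB}|^3 .
\]
Moreover $\iint x_{AB}\ip{\one_A}{\one_B}\,d\pi\,d\pi=\tau^2\E_0[\zeta_1^2k(G_1,G_2)^2]$. With \eqref{ker} and \eqref{overlap}, we obtain
\begin{equation}\label{moments}
\begin{aligned}
\E_0\Big(\int E_A\,d\pi\Big)^2&\le\frac{2n^2\tau^4w^4}D,\\
\E_0\Big\|\int O_A\one_A\,d\pi\Big\|^2&\le\frac{2n\tau^2w^4+4n^3\tau^6w^6}D .
\end{aligned}
\end{equation}

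For $B\subseteq\mathcal G$, let $W_{\pm,A}(B)$ be the expectation of $\one_B(G_N)(\alpha-\ell(\widehat C,Y_N))$ under $P_{\pm,A}^N$. Expanding the density of the test point gives
\begin{equation}\label{slack}
W_{\pm,A}(B)=\mp\tau\E_0[\one_B\psi_A\zeta^2]-\E_0[\Lambda_{\pm,A}\ip{\one_B}\Gamma]+r,
\end{equation}
where $|r|\le\tau\|\psi_A\|\,\E_0[\Lambda_{\pm,A}\|\delta\|]\le C\tau w\sqrt\eps$.

Validity makes $W_{\pm,A}(A)$ and $W_{\pm,A}(A^c)$ nonnegative. Hence
\[
W_{-,A}(A)-W_{+,A}(A)\le W_{-,A}(\mathcal G)+W_{+,A}(\mathcal G).
\]
Substitute \eqref{slack}, divide by two and integrate against $\pi$. Since $-\E_0\ip1\Gamma\le\beta\eps$ by \eqref{budget}, we get
\begin{align*}
&\tau\E_0[k(G,G)\zeta^2]+\E_0\Big\langle\int O_A\one_A\,d\pi,\Gamma\Big\rangle\\
&\qquad\le\beta\eps-\E_0\Big[\ip1\Gamma\int E_A\,d\pi\Big]+C\tau w\sqrt\eps .
\end{align*}
The first term is at least $\tau w^2/(2\beta)=2\beta\eps$. Bound the two terms containing $\Gamma$ by Cauchy--Schwarz, \eqref{budget} and \eqref{moments}, and divide by $\eps$. This yields
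\[
\beta\le C\Big(\frac{\sqrt\eps}w+\sqrt{\frac{n\eps}D}+\frac{n\eps^{3/2}}{w^2\sqrt D}\Big(1+\frac{\eps\sqrt n}w\Big)\Big)\le C\sqrt\theta ,
\]
which is false for small $\theta$.
\end{proof}

\subsection{The Price of Validity}
Write $\approx$ for equality up to a constant times a fixed power of $\log n$.

\begin{theorem}[Characterization]\label{main}
Let $\cA$ be a VC class closed under complements, and let $P_0$ satisfy (A1)--(A3).
\begin{itemize}
\item[(a)] $\Price_\ex\approx\rho_\ex$.
\item[(b)] $\Price_\iid\approx\rho_\iid$ whenever $\rho_\iid\ge n^{-2/3}$.
\item[(c)] Suppose that, for a real $d>0$, $w_D$ equals $D^{-1/(2d)}$ up to constants and powers of $\log(2D)$. Then
\[
\Price_\ex\approx n^{-\frac{d+1}{2d+1}},\qquad
\Price_\iid\approx\rho_\iid\approx\begin{cases}n^{-\frac{d+2}{2d+2}},&d\le2,\\[2pt]n^{-\frac d{2d-1}},&d\ge2.\end{cases}
\]
\end{itemize}
In (a) and (b), the constants depend only on $\alpha,\xi,\beta,v$.
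\end{theorem}
\begin{proof}
Part (a) follows from Theorems~\ref{upex} and~\ref{lowex}.

For (b), write $\rho=\rho_\iid$. If $D/n$ and $w_D/\sqrt n$ both exceed $\rho$, then $Dw_D^4\le n^2\rho^3$. This gives $D\le1/\rho$ and $\sqrt D/n\le\rho$. Hence $\bar\rho\le2\rho$, and Theorem~\ref{upiid} gives the upper bound.

For the lower bound, let $D^*$ attain the maximum defining $\rho$, and put $D=\min\{D^*,\lceil1/\rho\rceil\}$. Then $w_D\ge\rho\sqrt n$. Since also $\rho\le n^{-1/2}$, the first three terms in Theorem~\ref{lowiid} are at least $\rho$. The fourth is at least $n\rho^{5/2}/\sqrt2\ge\rho/\sqrt2$.

For (c), all comparisons are up to logarithms. The two terms of $\rho_\ex$ cross at $D=n^{d/(2d+1)}$. The third term of $\rho_\iid$ is $(D^{1-2/d}/n^2)^{1/3}$. For $d\le2$ it is non-increasing and meets $D/n$ at $D=n^{d/(2d+2)}$. For $d\ge2$ it is non-decreasing and meets $w_D/\sqrt n$ at $D=n^{d/(2d-1)}$. At these points, the remaining term of $\rho_\iid$ and the term $w_D^2/\sqrt D=D^{-(d+2)/(2d)}$ are at least the common value. This evaluates $\rho_\iid$, and Theorem~\ref{lowiid} gives the lower bound. Finally,
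\[
\bar\rho\le\rho_\iid+\max_D\min\{w_D/\sqrt n,\sqrt D/n\}\approx\rho_\iid+n^{-\frac{d+2}{2d+2}}\approx\rho_\iid ,
\]
and Theorem~\ref{upiid} gives the upper bound.
\end{proof}

\section{Examples}\label{sec:examples}
\subsection{A Correct Classifier}
Take finitely many labels and the miscoverage loss. Let $f_y(x)=P_0(Y=y\mid X=x)$, and let $F_g$ be the distribution function of $f_Y(X)$ given $G=g$. Suppose that, uniformly in $g$, it has a bounded density, its $\alpha$-quantile $t_g$ is bounded away from zero, and the density is bounded below near $t_g$. Suppose also that $\mu(g)=1/t_g$ has the form required in Section~2. This holds when $t_g$ is constant, in which case $C^*$ is the thresholded set of \cite{xu}.

The sets $C_\lambda(x)=\{y:F_{g(x)}(f_y(x))\ge1-\lambda\}$ have conditional risk $1-\lambda$. For $\lambda<1$ their conditional size is $\int_{1-\lambda}^1du/F_g^{-1}(u)$. Its derivative is Lipschitz near $\lambda^*$ and equals $\mu(g)$ there. Sizes are bounded, so (A2) holds.

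For any rule $C$, with $B$ the bound on the density,
\begin{align*}
\E_0[|C|-|C^*|+\mu(G)(\ell(C,Y)-L^*)\mid G]
&=\E_0\Big[\sum_{y\in C\triangle C^*}|1-f_y/t_G|\ \Big|\ G\Big]\\
&\ge\E_0[\one\{Y\in C\triangle C^*\}\,|f_Y-t_G|\mid G]\\
&\ge P_0(Y\in C\triangle C^*\mid G)^2/(4B).
\end{align*}
Since $\mathrm{Var}_0(L^*\mid G)=\alpha(1-\alpha)$, condition (A3) holds as well.

\subsection{Classes of Selectors}
Let $\xi<1/4$. Each class below is closed under complements and restricted to selectors with $P_0$-acceptance in $[2\xi,1-2\xi]$. Constants may now depend on the class. Table~\ref{tab} lists the resulting prices.

\begin{table}[ht]
\centering
\caption{Widths and prices, up to logarithmic factors.}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Selectors}&$w_D$&$\Price_\ex$&$\Price_\iid$\\\hline
A fixed finite class&eventually $0$&$n^{-1}$&$n^{-1}$\\
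Thresholds of one score&$D^{-1/2}$&$n^{-2/3}$&$n^{-3/4}$\\
Fixed-size trees on $d$ scores&$D^{-1/2}$&$n^{-2/3}$&$n^{-3/4}$\\
Linear rules in $d\ge2$ scores&$D^{-1/(2d)}$&$n^{-\frac{d+1}{2d+1}}$&$n^{-\frac d{2d-1}}$\\\hline
\end{tabular}
\end{table}

\paragraph{Finite classes and general VC classes.}
For a fixed finite class, $\rho_\ex\asymp1/n$, and Theorem~\ref{lowiid} with $D=1$ gives $\Price_\iid\ge c/n$. For any VC class, the span of a net from (V1) shows that $w_D\le CD^{-1/(2v)}$. Both prices are then at most $Cn^{-(v+1)/(2v+1)}\log^2n$.

\paragraph{Thresholds.}
Let the score have a continuous distribution. Step functions on bins of equal mass give $w_D^2\le C/D$. Conversely, there are $2D$ disjoint bands of mass $(1-4\xi)/(2D)$, each a difference of two selectors. Their indicators are orthogonal. For any space of dimension below $D$, one of them keeps at least half of its squared norm after its projection is subtracted. Thus $w_D^2\ge c/D$.

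\paragraph{Decision trees.}
Consider trees with a bounded number of threshold splits on $d$ scores. The scores have continuous marginals and may be arbitrarily dependent. Transform each marginal to be uniform, and let $r=\lceil\log_2D\rceil$. The dyadic boxes with sides at least $2^{-r}$ have total mass $(r+1)^d$, so fewer than $D$ of them have mass above $(r+1)^d/D$. Let $V$ be the span of these heavy boxes.

Up to mass $2d/D$, each leaf is a disjoint union of at most $(2r+1)^d$ dyadic boxes. Discarding the light ones shows that $w_D^2\le C\log^{2d}(2D)/D$. Thresholds supply the lower bound. The number of scores therefore does not affect the exponents.

\paragraph{Linear rules.}
Let $G$ be uniform on $[-\frac12,\frac12]^d$, and let the selectors be halfspaces. The order $D^{-1/(2d)}$ is known for all halfspaces \cite{siegel}, and we check it for our restricted class. A hyperplane meets grid cubes of side $h$ with total volume at most $Ch$. This gives $w_D^2\le CD^{-1/d}$.

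For the converse, let $\vartheta=\sum_{j=0}^d(-1)^j\binom dj\one_{[j,j+1)}$. Its Fourier transform satisfies $|\hat\vartheta(\omega)|^2\le\min(2,|\omega|)^{2d}\le C|\omega|^{d-1}$. Let $\psi(g)=\vartheta((u\cdot g-t)/h)$, with $u$ uniform on the unit sphere and $t$ uniform on $[0,c]$. For small $c$ and $h$, each $\psi$ combines $d+2$ selectors with bounded coefficients, and $\|\psi\|^2\ge c'h$. For $F$ supported on the cube, Plancherel's identity in $t$ and polar coordinates give
\[
\E\ip F\psi^2\le C\,\E_u\int|\hat F(\omega u)|^2h^2|\hat\vartheta(h\omega)|^2d\omega\le Ch^{d+1}\|F\|^2 .
\]
The mean squared distance from $\psi$ to a space of dimension below $D$ is thus at least $c'h-CDh^{d+1}$. Taking $h$ to be a small multiple of $D^{-1/d}$ gives $w_D^2\ge cD^{-1/d}$.

\section{Conclusions}
The cost of making prediction sets valid for a class of selectors is governed by the Kolmogorov widths of the class. Under exchangeability, a penalized conformal quantile regression is optimal up to logarithms for every VC class. Under i.i.d.\ sampling, an audit lowers the cost by a power of $n$ for every class with power-law widths. For such classes, a calibration-only procedure is asymptotically more efficient than any transductive procedure that is valid under exchangeability.

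The results have three limitations. First, for irregular widths with $\rho_\iid<n^{-2/3}$, Theorems~\ref{upiid} and~\ref{lowiid} still hold but may not match, and we do not know whether their extra terms are needed. Second, efficiency is measured at a correct model with all selective constraints active. Algorithm~\ref{alg} uses the reference law of $G$, and away from the model it remains valid but can be very conservative. Third, its constants and logarithmic factors are too large for direct use. Practical audits that adapt to an unknown reference law are a natural next step.

\end{document}
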